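\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[High orders of the sum-product Hill process]{On the high orders of the
sum-product Hill process: joint normality in total variation and its
Tracy--Widom transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let
\[
T_n(p)=\frac{1}{k\,p!}\sum_{i=1}^k(Y_{n-i+1,n}-Y_{n-k,n})^p,\qquad p\ge1,
\]
be the untrimmed sum-product statistics, the first of which is Hill's. We
determine how many of them are jointly Gaussian in total variation, given the
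threshold $Y_{n-k,n}$, under a von Mises condition with remainder $b_n$. In the
Fr\'echet and Gumbel cases, if $b_n\log^3k\to0$, the law of
$(T_n(1),\dots,T_n(P))$ has two distinct transitions. The approximation by the
limiting Gaussian process breaks down at $P=\frac14\log k$, in a window of width
$(\log k)^{1/3}$. There the Hellinger affinity converges to a ratio of Airy
determinants, and a Hankel determinant of the statistics converges in
probability to the Tracy--Widom distribution function. Approximation by some
Gaussian law survives exactly as long as
$(P-\frac14\log k)_+=o(\sqrt{\log k})$. In the Weibull case with parameter
$\gamma$, if $Pb_n\log k\to0$, both approximations hold if and only if
$P^2\log P+P^{2\gamma}=o(k)$.
\end{abstract}
\maketitle

\section{INTRODUCTION}

Consider independent observations with distribution function $F$, $F(1)=0$.
Let $Y_{1,n}\le\dots\le Y_{n,n}$ be the ordered logarithms of the first $n$ of
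them, and put $G(y)=F(e^y)$. Throughout, $k=k(n)\to\infty$, $k/n\to0$ and
\[
\ell=\log k .
\]
From the spacings $d_i=Y_{n-i+1,n}-Y_{n-i,n}$, Lo \cite{lo} formed the
sum-product statistics
\[
T_n(p)=\frac1k\sum_{h=1}^p\ \sum_{\substack{s_1+\dots+s_h=p\\ s_j\ge1}}\
\sum_{k\ge i_1>\dots>i_h\ge1}i_h\prod_{j=1}^h\frac{d_{i_j}^{s_j}}{s_j!}.
\]
We take his trimming parameter equal to zero, and the nested indices distinct,
as his integral representation requires. Expanding $(d_i+\dots+d_k)^p$ and
summing over $i$ gives
\begin{equation}\label{mom}
T_n(p)=\frac{1}{k\,p!}\sum_{i=1}^k(Y_{n-i+1,n}-Y_{n-k,n})^p .
\end{equation}
Thus $T_n(1)$ is the statistic of Hill \cite{hill}, and the first two orders give
the estimator of Dekkers, Einmahl and de Haan \cite{dedh}. Lo obtained Gaussian
limits for finitely many orders on the whole extremal domain. He closed his
paper by asking for the structure of the limiting covariance and for the
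behaviour at high orders.

Finitely many orders see only finitely many features of the tail, whereas the
first $k$ orders determine all the excesses. To use $T_n(\cdot)$ as a process,
one needs to know up to which order $P=P(n)$ it may be replaced by its Gaussian
limit in \emph{every} probability statement. This is a question about total
variation. We answer it in the three domains of attraction, conditionally on
the threshold, under von Mises conditions with the rates stated in Section 2.

In the Fr\'echet and Gumbel cases the answer comes from random matrix theory.
The limiting covariance is diagonalized by the Laguerre polynomials. Those of
degree at most $P$ live on the spectrum of a complex Wishart matrix, which ends
near $4P$, while the rescaled sample ends near $\log k$. When the two edges
meet, the statistics remain Gaussian, but the Airy kernel is subtracted from the
covariance of the approximating law. Normality itself is lost later, when
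polynomials of degree $P$ begin to separate the largest observations from each
other. In the Weibull case the two thresholds coincide and are of polynomial
size.

The closest earlier results concern one high order at a time. Power sums of
growing order were studied by Schlather \cite{sch} and Bogachev \cite{bog}, and
the statistics \eqref{mom} by Kevei, Oluoch and Viharos \cite{kov}. For
exponential variables, a single power sum leaves the normal regime only at
$p\sim\frac12\log k$. That high sample moments follow the moments truncated at
the sample maximum is the theme of \cite{aba}. The general bound of Bentkus
\cite{ben} is restricted to convex sets. For uniform excesses it requires
$P=o(k^{2/7})$, whereas we find the exact condition $P=o(\sqrt{k/\log k})$ for
all Borel sets. Sharp thresholds in total variation are known for Wishart
matrices \cite{bder,bg}, with a transition profile in \cite{rr}, and Mikulincer
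\cite{mik} treats moment tensors of fixed order in growing dimension. Here the
order grows, and each summand lies on a curve in $\mathbb R^P$.

We borrow three ideas: integration by parts in the manner of Malliavin calculus
(see \cite{np}), the addition of coordinates step by step, as in the entropy
argument of \cite{bg}, and the cubic test statistic of \cite{bder}.

Section 2 contains the statements. Section 3 gives a normal approximation for
polynomial statistics, a lower bound, and an inequality for polynomials near the
sample maximum. The theorems are proved in Section 4.

\section{STATEMENT AND DESCRIPTION OF THE RESULTS}

\subsection{THE HYPOTHESES AND THE LIMITING PROCESS}

As in \cite{lo}, $0<\gamma<\infty$ refers to the Weibull case and
$\gamma=\infty$ to the Fr\'echet and Gumbel cases. Let $y_0$ be the upper
endpoint of $G$. We assume that near $y_0$ the function $G$ has a positive hazard
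rate $\lambda$, that it has no atom at $y_0$, and that one of the following von
Mises conditions holds with $b(y)\to0$ as $y\uparrow y_0$. Each comes with a
scale function $a$.
\[
\begin{array}{lll}
\gamma=\infty:&\lambda(y)=\alpha(1+b(y)),\ \alpha>0,&a(y)=1/\alpha;\\
\gamma=\infty:&(1/\lambda)'(y)=b(y),&a(y)=1/\lambda(y);\\
\gamma<\infty:&(y_0-y)\lambda(y)=\gamma(1+b(y)),&a(y)=y_0-y.
\end{array}
\]
Put
\[
b_n=\sup\{|b(y)|:\ y<y_0,\ 1-G(y)\le2k/n\}.
\]
\emph{All laws are conditional on $Y_{n-k,n}=t_n$}, where $t_n<y_0$ is any
sequence with $1-G(t_n)\le2k/n$. The threshold satisfies this inequality with
probability tending to one. The $k$ excesses divided by $a(t_n)$ are then the
order statistics of independent variables $Z_1,\dots,Z_k$. Their law
$\mu=\mu_n$ is that of $(Y-t_n)/a(t_n)$ given $Y>t_n$.

Let $\nu$ have density $\gamma(1-x)^{\gamma-1}$ on $(0,1)$ if $\gamma<\infty$,
and $e^{-x}$ on $(0,\infty)$ if $\gamma=\infty$. We study
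\[
V_n(p)=\sqrt k\ \frac{T_n(p)-\E T_n(p)}{a(t_n)^p\,\E_\nu Z^p/p!}
=\frac1{\sqrt k}\sum_{i=1}^k\frac{Z_i^p-\E_\mu Z^p}{\E_\nu Z^p}.
\]
The centering is the random centering of \cite{lo}, with $1-G(t_n)$ in place of
$k/n$. The limiting process $V$ is centered Gaussian with covariance
\begin{equation}\label{cov}
\frac{\E_\nu Z^{p+q}}{\E_\nu Z^p\,\E_\nu Z^q}-1
=\binom{p+q}{p}\prod_{j=1}^p\frac{\gamma+j}{\gamma+q+j}-1,
\end{equation}
the product being $1$ for $\gamma=\infty$. In Lo's terminology this is the
reduced extremal process with $e\equiv1$. (The entries $9,11,29$ of Table 2.8 in
\cite{lo} should read $10,15,35$.)

Let $h^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ be the squared Hellinger distance. The total
variation distance lies between $h^2$ and $h\sqrt{2-h^2}$, so the two tend to
$0$, or to $1$, together. We write random vectors in place of their laws.

\begin{definition}
For $P\ge1$, put
\[
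d_n(P)=h\big((V_n(p))_{p\le P},(V(p))_{p\le P}\big),\qquad
d_n^*(P)=\inf_{Q}h\big((V_n(p))_{p\le P},Q\big),
\]
where $Q$ runs over all Gaussian laws on $\mathbb R^P$.
\end{definition}

Both quantities are nondecreasing in $P$, and $d_n^*\le d_n$. The second does not
depend on how the statistics are centered or normalized.

\subsection{LIMIT THEOREMS FOR THE FIRST $P$ ORDERS}

Let $K_{\Ai}(x,y)=\int_0^\infty\Ai(x+u)\Ai(y+u)\,du$ be the Airy kernel and
\[
F_2(s;z)=\det(I-zK_{\Ai})_{L^2(s,\infty)} .
\]
Then $F_2(s)=F_2(s;1)\in(0,1)$ is the Tracy--Widom distribution function
\cite{tw}. For $P=P(n)\ge1$ put
\[
s(n)=\frac{\log k-4P}{(16P)^{1/3}} .
\]

\begin{theorem}\label{t1}
Let $\gamma=\infty$ and $b_n\log^3k\to0$. If $s(n)\to s\in\mathbb R$, then
\begin{equation}\label{profile}
d_n(P)^2\longrightarrow1-\frac{F_2(s)^{1/4}}{F_2(s;\frac12)^{1/2}}\in(0,1).
\end{equation}
Moreover, $d_n(P)\to0$ if and only if $s(n)\to+\infty$, and $d_n(P)\to1$ if and
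only if $s(n)\to-\infty$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\gamma=\infty$ and $b_n\log^3k\to0$. Then $d_n^*(P)\to0$ if and only if
\begin{equation}\label{second}
\big(P-\tfrac14\log k\big)_+=o\big(\sqrt{\log k}\big).
\end{equation}
If $(P-\frac14\log k)/\sqrt{\log k}\to+\infty$, then $d_n^*(P)\to1$.
\end{theorem}

The first transition can be read from a single sample. With $T_n(0)=1$, let
\[
\mathcal D_n(P)=\det\left[\binom{p+q}{p}\frac{T_n(p+q)}{T_n(1)^{p+q}}
\right]_{0\le p,q\le P}.
\]
For fixed $P$ this estimates the determinant of the Pascal matrix, which is $1$.
Let $\Lag_0,\Lag_1,\dots$ be the Laguerre polynomials, orthonormal for
$e^{-x}dx$, and
\[
W_N(x)=\det\Big[\int_0^x\Lag_a\Lag_b\,e^{-y}dy\Big]_{0\le a,b<N}.
\]
This is the distribution function of the largest eigenvalue of $XX^*$, where $X$
is an $N\times N$ matrix of independent standard complex Gaussian variables.

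\begin{theorem}\label{t3}
Let $\gamma=\infty$, $b_n\log^3k\to0$, and let \eqref{second} hold. Then
$\mathcal D_n(P)/W_{P+1}(\log k)\to1$ in probability. In particular, if
$s(n)\to s\in\mathbb R$, then $\mathcal D_n(P)\to F_2(s)$ in probability.
\end{theorem}

\begin{theorem}\label{t4}
Let $\gamma<\infty$ and $b_n\log k\to0$. Put $e_P=P^2\log(2P)+P^{2\gamma}$. There
are $c,C>0$, depending only on $\gamma$, such that for large $n$ and all
$P\ge2$,
\[
c\min(1,e_P/k)\le d_n^*(P)^2\le d_n(P)^2\le C\,(e_P/k+Pb_n\log k).
\]
Hence, if $Pb_n\log k\to0$, each of $d_n(P)\to0$ and $d_n^*(P)\to0$ is equivalent
to
\[
P=o\big(k^{1/(2\gamma)}\big)\ \text{ when }\gamma>1,\qquad
P=o\big(\sqrt{k/\log k}\big)\ \text{ when }\gamma\le1 .
\]
\end{theorem}

\begin{remark}
Under the hypotheses of Theorems \ref{t1} and \ref{t2}, in the range
$\ell^{1/3}\ll P-\ell/4\ll\ell^{1/2}$, the vector of statistics is asymptotically
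Gaussian and yet asymptotically singular with respect to the limiting process.
\end{remark}

\begin{remark}
The condition $b_n\log^3k\to0$ is much weaker than the usual condition
$\sqrt k\,b_n\to0$ of negligible bias. In the Fr\'echet case with
$b(y)=O(e^{-\beta y})$, $\beta>0$, it holds whenever $k\le n^\theta$ for some
$\theta<1$. Some smoothness is needed, since a discrete $G$ gives statistics
with a discrete law.
\end{remark}

\section{TECHNICAL LEMMAS ON POLYNOMIAL STATISTICS}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the Euclidean, operator
and Hilbert--Schmidt norms. In the first three lemmas $X_1,\dots,X_k$ are
independent with law $\pi$, and $\phi=(\phi_1,\dots,\phi_P)$ lists the
orthonormal polynomials of $\pi$ of degrees $1,\dots,P$. We put
\[
S=k^{-1/2}\sum_i\phi(X_i),\qquad\overline g=k^{-1}\sum_ig(X_i).
\]

\subsection{NORMAL APPROXIMATION}

Let $\pi$ have a smooth positive density $f$ on a bounded open interval $J$. Let
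$\sigma>0$ be smooth on $J$, $D=\sigma\,d/dx$, and $0<s_1\le\dots\le s_P$. Define
\[
u_a(x)=\frac1{f(x)}\int_x^{\sup J}\phi_af,\qquad
A_a=\frac{D\phi_a}{s_a},\qquad B_a=\frac{s_au_a}{\sigma},
\]
\[
\kappa=\sum_{a=1}^P\Big(\phi_a^2+A_a^2+B_a^2
+\frac{(DA_a)^2+(DB_a)^2}{s_a^2}\Big),\qquad\eps=\frac{\E_\pi\kappa^2}{k}.
\]

\begin{lemma}\label{clt}
Suppose that all $u_a$ and $u_au_b/\sigma^2$ extend smoothly to the closure of
$J$, and that $\|\E_\pi BB^{\mathsf T}\|\le4$. Then $h^2(S,\N(0,I))\le C\eps$,
with an absolute constant $C$.
\end{lemma}

\begin{proof}
For each $a$ we construct a deformation of the sample that moves $S_a$ and fixes
$S_1,\dots,S_{a-1}$. Nothing is required of the higher coordinates, so only
ratios $s_b/s_a\le1$ will occur.

\emph{Step 1: cut-offs.} The function $fu_a$ vanishes at both ends of $J$. Hence
$\E u_ag'=\E\phi_ag$ for smooth $g$, and $\E AB^{\mathsf T}=I$. Put
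\[
M=\overline{AB^{\mathsf T}},\qquad H=\overline{BB^{\mathsf T}},\qquad
\Phi=\overline{\phi\phi^{\mathsf T}},\qquad\hat\eps=\overline{\kappa^2}/k,
\]
and let $M_a,H_a$ be the leading $a\times a$ blocks. Let $g$ run over the $2P^2$
products $A_bB_c$ and $B_bB_c$, and give each the level $l(g)=\max(b,c)$. Then
\begin{equation}\label{gsum}
\sum_gg^2\le\kappa^2,\qquad\sum_g\frac{(Dg)^2}{s_{l(g)}^2}\le C\kappa^2 .
\end{equation}
The variables $\Delta_a=\big(\sum_{l(g)\le a}(\overline g-\E g)^2\big)^{1/2}$
increase with $a$. We have $\E\Delta_P^2\le\eps$ and
$\E\|\Phi-I\|_{\HS}^2\le\eps$. Let $\chi_a=\psi(\Delta_a)$, where $\psi$ is
smooth, nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$.

Let $a^*$ be the last index with $\Delta_a\le1/2$, or $0$ if there is none. For
$a>a^*$, $\chi_a$ and its derivatives vanish. For $a\le a^*$ we have
$\|M_a^{-1}\|\le2$ and $\|H_a\|\le5$. With $\mathbf e_a$ the last basis vector of
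$\mathbb R^a$, put
\[
\eta_a=M_a^{-1}\mathbf e_a-\mathbf e_a=-M_a^{-1}(M_a-I)\mathbf e_a .
\]
The vectors $(M_a-I)\mathbf e_a$ use disjoint sets of entries of $M-I$, so
\begin{equation}\label{eta}
\sum_{a\le a^*}|\eta_a|^2\le4\Delta_{a^*}^2\le\min(1,4\Delta_P^2).
\end{equation}

\emph{Step 2: integration by parts.} Fix $a$, and cut vectors to their first $a$
coordinates. Let $\partial_i$ and $D_i$ act on $X_i$. For a scalar or vector
function $U$ of the sample put $[U]_a^2=s_a^{-2}\sum_i|D_iU|^2$. For a smooth
$\mathbb R^a$-valued function $y$ of the sample put
\[
z_i=\frac1{\sqrt k}\sum_{c\le a}\frac{s_c}{s_a}y_cu_c(X_i),\qquad
\nabla_y=\sum_iz_i\partial_i=\frac1{s_a\sqrt k}\sum_i\big(y\cdot B(X_i)\big)D_i .
\]
Then
\begin{equation}\label{field}
\nabla_yS_b=\frac{s_b}{s_a}(M_ay)_b\quad(b\le a),\qquad
|\nabla_yU|^2\le\|H_a\|\,|y|^2[U]_a^2 .
\end{equation}
Let $\delta_iw=-\partial_i(f(X_i)w)/f(X_i)$ and $\delta(y)=\sum_i\delta_iz_i$.
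There are no boundary terms, so $\E\nabla_yU=\E U\delta(y)$. Also
$\delta(Uy)=U\delta(y)-\nabla_yU$ for scalar $U$. With
$Q_{ij}=(s_a\sqrt k)^{-1}B(X_i)\cdot D_jy$,
\[
\delta_iz_i=\frac1{\sqrt k}\sum_{c\le a}\frac{s_c}{s_a}y_c\phi_c(X_i)-Q_{ii}.
\]
In particular $\delta(\mathbf e_a)=S_a$. For $i\ne j$, two integrations by parts
give
$\E[\delta_iz_i\,\delta_jz_j]=\E[\partial_jz_i\,\partial_iz_j]=\E Q_{ij}Q_{ji}$.
Since $\sum_{i,j}Q_{ij}^2\le\|H_a\|[y]_a^2$, we get
\begin{equation}\label{iso}
\E\,\delta(y)^2\le2\,\E\big(\|\Phi\|\,|y|^2+\|H_a\|\,[y]_a^2\big).
\end{equation}
Now take $y=\chi_a^2(\mathbf e_a+\eta_a)$ and $U=v(S_1,\dots,S_a)$, where $v$ is a
test function. By \eqref{field}, $\nabla_yU=\chi_a^2\partial_av$. Therefore
\begin{equation}\label{stein}
\E\big[\chi_a^2(\partial_av-S_av)\big]=\E[v\chi_a\zeta_a],\qquad
\zeta_a=\delta(\chi_a\eta_a)-\nabla_{\eta_a}\chi_a-2\nabla_{\mathbf e_a}\chi_a .
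\end{equation}

\emph{Step 3: the bound $\sum_a\E\zeta_a^2\le C\eps$.} By \eqref{gsum} and the
Cauchy--Schwarz inequality, $[\chi_a]_a^2\le C\hat\eps$. From
$D_i\eta_a=-M_a^{-1}(D_iM_a)(\mathbf e_a+\eta_a)$ we obtain, for $a\le a^*$,
\[
[\eta_a]_a^2\le\frac{8}{ks_a^2}\sum_{b\le a}\overline{(D(A_bB_a))^2}
+C\hat\eps\,|\eta_a|^2 .
\]
By \eqref{gsum}, \eqref{eta} and \eqref{field}, both $\sum_a[\chi_a\eta_a]_a^2$ and
$\sum_a(\nabla_{\eta_a}\chi_a)^2$ are thus at most $C\hat\eps$. Moreover
\[
\E\big[\|\Phi\|\min(1,4\Delta_P^2)\big]
\le4\E\Delta_P^2+2\E\big[\|\Phi-I\|_{\HS}\Delta_P\big]\le6\eps .
\]
With \eqref{iso}, this settles the first two terms of $\zeta_a$.

For the third, note that
$\nabla_{\mathbf e_a}\overline g=(s_a\sqrt k)^{-1}\overline{B_aDg}$, and that
$\sum_{a\le a^*}(\overline{B_aw})^2\le5\,\overline{w^2}$ for every function $w$.
Hence
\[
\sum_a(\nabla_{\mathbf e_a}\chi_a)^2
\le C\sum_g\ \sum_{l(g)\le a\le a^*}\frac{(\overline{B_aDg})^2}{ks_a^2}
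\le\frac Ck\sum_g\frac{\overline{(Dg)^2}}{s_{l(g)}^2}\le C\hat\eps .
\]

\emph{Step 4: adding the coordinates.} On $\{\chi_a>0\}$ the map
$(S_1,\dots,S_a)$ is a submersion, because $M_a$ is invertible. So the image of
the measure $\chi_a^2\,d\Prob$ has a density $p_a$ with respect to the standard
Gaussian law $\Gamma$. Identity \eqref{stein} says that, as a distribution,
$\partial_ap_a=-r_ap_a$, where
\[
r_a=\frac{\E[\chi_a\zeta_a\mid S_1,\dots,S_a]}{\E[\chi_a^2\mid S_1,\dots,S_a]},
\qquad\int r_a^2p_a\,d\Gamma\le\E\zeta_a^2 .
\]
We now work on $(\mathbb R^P,\Gamma)$ with the coordinate filtration
$(\mathcal F_a)$. Put $p_0=1$, $q_a=\sqrt{p_a}$ and
$m_a=\E_\Gamma[q_a\mid\mathcal F_{a-1}]$. Apply the Gaussian Poincar\'e inequality
in the $a$-th variable to $\sqrt{p_a+t}$ and let $t\downarrow0$. This gives
$\E_\Gamma(q_a^2-m_a^2)\le\frac14\E\zeta_a^2$. As $\chi_a\le\chi_{a-1}$, the
sequence $(p_a)$ is a supermartingale, and so $m_a\le q_{a-1}$. Furthermore
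\[
\beta:=\sum_a\E_\Gamma(q_{a-1}^2-m_a^2)
\le1-\E\chi_P^2+\tfrac14\sum_a\E\zeta_a^2\le C\eps .
\]
Let $\tau$ be the first index with $q_a<1/2$, or $P$ if there is none. On
$\{\tau\ge a\}$ we have $q_{a-1}-m_a\le2(q_{a-1}^2-m_a^2)$. Hence
$\E_\Gamma q_\tau\ge1-2\beta$. Since $\E_\Gamma q_\tau^2\le1$, it follows that
$\E_\Gamma(1-q_\tau)^2\le4\beta$ and $\Gamma(q_\tau<1/2)\le16\beta$. Thus
\[
\E_\Gamma q_P\ge\E_\Gamma[q_\tau;\,q_\tau\ge1/2]\ge1-10\beta .
\]
The law of $S$ dominates $p_P\,d\Gamma$, so $h^2(S,\Gamma)\le10\beta$.
\end{proof}

\begin{lemma}\label{pert}
Under the assumptions of Lemma \ref{clt}, let $X_1',\dots,X_k'$ be independent
with a law $\pi'$ such that $|d\pi'/d\pi-1|\le\delta\le1/4$. Then
\[
h^2\Big(k^{-1/2}\sum_i(\phi(X_i')-\E_{\pi'}\phi),\ \N(0,I)\Big)
\le C(\eps+P\delta).
\]
\end{lemma}

\begin{proof}
Write $\pi'=(1-\delta)\pi+\delta\pi''$ with $\pi''\le2\pi$. Mark the observations
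drawn from $\pi''$ and let $N$ be their number. The sum is $S'+S''$, where $S'$ is
the sum of $\phi(X_i')/\sqrt k$ over the unmarked observations and
\[
S''=k^{-1/2}\sum_i\big(\mathbf 1_{\{i\text{ marked}\}}\phi(X_i')
-\E_{\pi'}\phi\big).
\]
The terms of $S''$ are centered, so $\E|S''|^2\le2P\delta$. Condition on the marks
and on the marked observations. If $N\le k/2$, Lemma \ref{clt} puts $S'+S''$
within squared distance $C\eps$ of $\N(S'',(1-N/k)I)$. This law is within
squared distance $C(|S''|^2+PN/k)$ of $\N(0,I)$. Finally
$\Prob(N>k/2)\le2\delta$, and $h^2$ is convex.
\end{proof}

\subsection{A LOWER BOUND}

\begin{lemma}\label{lower}
Let $\pi$ have bounded infinite support, and put $K_m=\sum_{a=1}^m\phi_a^2$.
Suppose that $P\ge2$, $\E K_P^2\le\Lambda k$ and $\E K_P^3\le\Lambda k^2$. Then
there is $c(\Lambda)>0$ such that, for every Gaussian law $Q$,
\[
h^2(S,Q)\ge c(\Lambda)\,(\E K_m^2-m)/k,\qquad m=\lfloor P/2\rfloor .
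\]
\end{lemma}

\begin{proof}
Let $\Theta_{abc}=\E\phi_a\phi_b\phi_c$ and $\theta=\|\Theta\|_{\HS}^2$. Bessel's
inequality gives $\theta\le\E K_P^2$. For $a,b\le m$, the polynomial
$\phi_a\phi_b-\delta_{ab}$ lies in the span of $\phi_1,\dots,\phi_P$. Parseval's
identity therefore gives $\theta\ge\E K_m^2-m$.

Take independent copies $S',S''$ of $S$ and put $U=(2S-S'-S'')/\sqrt6$. The same
combination of three copies of $Q$ is symmetric, so
$h(U,-U)\le2\sqrt3\,h(S,Q)$. Consider the odd Hermite polynomial
\[
w(x)=\sum_{a,b,c}\Theta_{abc}(x_ax_bx_c-3\delta_{ab}x_c).
\]
The vector $U$ is centered with covariance $I$. Its third cumulant tensor is
$c_3=\Theta/\sqrt{6k}$, so $\E w(U)=\theta/\sqrt{6k}$. By the moment--cumulant
formula and H\"older's inequality,
\[
\|c_4\|_{\HS}\le C\E K_P^2/k,\qquad\|c_6\|_{\HS}\le C\E K_P^3/k^2 .
\]
Expand $\E w(U)^2$ in cumulants. The result is a sum over partitions of two
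triples of indices. There are no singletons, and the Hermite correction removes
the partitions in which a block of size two lies inside a triple. The block
sizes are $2+2+2$, $3+3$, $4+2$ or $6$, and the Cauchy--Schwarz inequality gives
\[
\E w(U)^2\le C\theta\,(1+\|c_3\|_{\HS}^2+\|c_4\|_{\HS}+\|c_6\|_{\HS})
\le C(\Lambda)\,\theta .
\]
It also gives $(\E w(U)-\E w(-U))^2\le8h^2(U,-U)\,\E w(U)^2$. Hence
$h^2(U,-U)\ge c(\Lambda)\theta/k$.
\end{proof}

\subsection{POLYNOMIALS NEAR THE SAMPLE MAXIMUM}

The two scales $L^{1/3}$ and $L^{1/2}$ both appear in the next inequality.

\begin{lemma}\label{edge}
Let $L$ exceed a suitable absolute constant, $2\le R\le L^{1/3}$ and
$P\le L/4+\sqrt{L/R}$. For every real polynomial $q$ of degree at most $P$, every
$x\in[0,L]$ and $j=0,1,2$,
\[
q^{(j)}(x)^2\le\frac CR\,e^{x+(L-x)/4}\int_0^Lq(y)^2e^{-y}dy .
\]
\end{lemma}

\begin{proof}
Let the integral equal $1$. Put $z=\frac L2+\frac L4(\zeta+\zeta^{-1})$ with
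$\zeta=e^{-\eta+i\theta}$, $\eta\ge0$. Then
\[
|\Im z|=\tfrac L2\sinh\eta\,|\sin\theta|,\quad
|z-L|=\tfrac L2(\cosh\eta-\cos\theta),\quad|z|+|z-L|=L\cosh\eta .
\]
The function $g(\zeta)=(1-\zeta^2)\zeta^{2P}q(z)^2e^{-L(1+\zeta)/2}$ is entire,
and $\int_{-\pi}^\pi|g(e^{i\theta})|\,d\theta=8/L$. By Cauchy's formula,
$|g(\zeta)|\le C/(L(1-|\zeta|))$ in the unit disc.

Let $z$ be nonreal and within distance $r\le R$ of $[0,L]$. Then
$\eta\le2\sqrt{r/L}\le1$. As $|1-\zeta^2|\ge|\sin\theta|$,
\[
|q(z)^2e^{-z}|=\frac{|g(\zeta)|}{|1-\zeta^2|}\,e^{\Psi}
\le\frac{Ce^\Psi}{|\Im z|},\qquad\Psi=2P\eta-\tfrac L2\sinh\eta\cos\theta .
\]
Moreover
\[
\Psi\le2(P-L/4)\eta+\tfrac L2(1-\cos\theta)\sinh\eta\le C+C|z-L|\sqrt{r/L}.
\]
We use this on the circle $|z-x|=r$. The function $\log|q^2e^{-z}|$ is
subharmonic, and $\log|\sin|$ is integrable. So a bound $A/|\Im z|$ on this
circle yields the bound $CA/r$ on the disc $|z-x|\le r/2$.

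If $L-x\le R$, take $r=R$. Then $\Psi\le C$, and $|q^2e^{-z}|\le C/R$ for
$|z-x|\le1$. If $L-x>R$, take $r=2$. Then for $|z-x|\le1$,
\[
|q^2e^{-z}|\le Ce^{C(L-x)/\sqrt L}\le Ce^{(L-x)/8}\le CR^{-1}e^{(L-x)/4}.
\]
Cauchy's estimates give the bounds for the derivatives.
\end{proof}

\subsection{CLASSICAL ESTIMATES}

We shall use three published results.

(E1) Let $\mathcal K=[\int_L^\infty\Lag_a\Lag_be^{-x}dx]_{0\le a,b<N}$. If
$N\to\infty$ and $(L-4N)/(16N)^{1/3}\to s\in\mathbb R$, then
$\det(I-z\mathcal K)\to F_2(s;z)$ for $0\le z\le1$. This is the soft edge limit of
the Laguerre kernel \cite{for,joh,dgkv}.

(E2) We have $e^{-x/2}|\Lag_N(x)|\le1$ for $x\ge0$, and
$e^{-x/2}|\Lag_N(x)|\le CN^{-1/3}$ for $x\ge2N$. Uniformly for bounded $x-4N$,
\[
(-1)^N(2N)^{1/3}e^{-x/2}\Lag_N(x)\to\Ai(0)>0 .
\]
See \cite[(7.21.3), Theorems 8.91.2 and 8.22.8]{sze}.

(E3) For the weight $x^\alpha(1-x)^\beta$ on $[0,1]$, $\alpha,\beta>-1$, the sum
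of the squares of the orthonormal polynomials of degree at most $m$ is of exact
order
\[
m\,(\sqrt x+1/m)^{-2\alpha-1}(\sqrt{1-x}+1/m)^{-2\beta-1},
\]
uniformly in $x\in[0,1]$ and $m\ge1$. See \cite[Section 6.3]{nev}.

\section{PROOFS OF THE THEOREMS}

Let $\phi^\nu$ list the orthonormal polynomials of $\nu$ of degrees $1,\dots,P$.
One invertible linear map sends $(V(p))_{p\le P}$ to a standard Gaussian vector
and $(V_n(p))_{p\le P}$ to
\[
S^\nu=k^{-1/2}\sum_i(\phi^\nu(Z_i)-\E_\mu\phi^\nu).
\]
We may thus compute $d_n$ and $d_n^*$ from $S^\nu$. We also recall that the sum of
the squares of an orthonormal basis at $x$ is the supremum of $q(x)^2$ over the
unit sphere of its span, and likewise for derivatives.

\subsection{REDUCTION TO A TRUNCATED EXPONENTIAL LAW}\label{red}

Until Section \ref{wei} we assume $\gamma=\infty$ and $b_n\ell^3\to0$, so that
$\phi^\nu=\Lag=(\Lag_1,\dots,\Lag_P)$. Under either von Mises condition, the
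hazard rate $r$ of $\mu$ satisfies $|1/r(x)-1|\le2b_n(1+x)$. Therefore, for
$0\le x\le\ell^{3/2}$,
\begin{equation}\label{ratio}
\frac{d\mu}{d\nu}(x)=e^{O(b_n(1+x)^2)},\qquad
\mu(x,\infty)=e^{-x+O(b_n(1+x)^2)} .
\end{equation}
All moments of $\mu$ are finite because $b(y)\to0$. The identity
$\E_\mu Z^j=j\,\E_\mu[Z^{j-1}/r(Z)]$ gives
\begin{equation}\label{moments}
\E_\mu Z=1+O(b_n),\qquad\E_\mu Z^j\le4^jj!\quad\text{if }4jb_n\le1 .
\end{equation}

Suppose now that \eqref{second} holds. Then $P\le\ell$ for large $n$. Put
\[
R=\min\big(\ell^{1/3},\ \ell/(P-\ell/4)_+^2\big)\to\infty,\qquad L=\ell+\log R .
\]
Let $\nu_L$ and $\tilde\mu$ be $\nu$ and $\mu$ conditioned on $(0,L)$. By
\eqref{ratio},
\begin{equation}\label{trunc}
k\,\mu(L,\infty)=O(1/R),\qquad\sup|d\tilde\mu/d\nu_L-1|=o(1/\ell).
\end{equation}
So the sample may be replaced by one from $\tilde\mu$, at a cost $o(1)$ in total
variation.

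We check the assumptions of Lemma \ref{clt} for $\pi=\nu_L$, $\sigma=1$ and
$s_a=1$. Here
\[
B_a=u_a=e^x\int_x^L\phi_a(y)e^{-y}dy,\qquad u_a'=u_a-\phi_a .
\]
The function $u_ae^{-x/2}$ is the convolution of $\phi_ae^{-x/2}$ with a kernel
of integral $2$. By Young's inequality, $\|\E BB^{\mathsf T}\|\le4$. Lemma
\ref{edge} bounds $|\phi|^2$, $|\phi'|^2$ and $|\phi''|^2$ by
$CR^{-1}e^{x+(L-x)/4}$. Integration gives the same bound for $|u|^2$, hence for
$\kappa$. Thus
\begin{equation}\label{epsL}
\eps\le\frac C{kR^2}\int_0^Le^{x+(L-x)/2}dx\le\frac{Ce^L}{kR^2}=\frac CR\to0 .
\end{equation}
The vector $\Lag$ is an affine image of $\phi$. By Lemma \ref{pert} and
\eqref{trunc},
\begin{equation}\label{main}
h\big(S^\nu,\N(m_n,\Sigma)\big)\to0,\qquad
\Sigma=\operatorname{Cov}_{\nu_L}\Lag,\quad
m_n=\sqrt k\,(\E_{\tilde\mu}\Lag-\E_\mu\Lag).
\end{equation}
This proves that \eqref{second} is sufficient in Theorem \ref{t2}.

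We also have $|m_n|\to0$. Indeed,
\[
m_n/\sqrt k=\mu(L,\infty)\,\E_{\tilde\mu}\Lag-\int_L^{\ell^{3/2}}\Lag\,d\mu
-\int_{\ell^{3/2}}^\infty\Lag\,d\mu .
\]
By Bessel's inequality in $L^2(\nu)$ and \eqref{ratio}, the first two terms have
norms $O(e^{-L})$ and $O(e^{-L/2})$. Since $|\Lag_a(x)|\le(1+x)^a$,
\eqref{moments} gives $\E_\mu|\Lag|^2\le e^{C\ell\log\ell}$. The squared norm of
the third term is therefore at most $2\exp(C\ell\log\ell-\ell^{3/2})$. All three
terms are $o(k^{-1/2})$.

\subsection{COMPUTATION OF THE PROFILE: THEOREM \ref{t1}}

Let $s(n)\to s\in\mathbb R$. Then \eqref{second} holds. The Hellinger affinity of
$\N(m_n,\Sigma)$ and $\N(0,I)$ is
\begin{equation}\label{aff}
\frac{(\det\Sigma)^{1/4}}{\det\big(\frac12(I+\Sigma)\big)^{1/2}}\,
\exp\big(-\tfrac14m_n^{\mathsf T}(I+\Sigma)^{-1}m_n\big),
\end{equation}
and the exponential tends to $1$. Take $N=P+1$ in (E1) and write
\[
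\mathcal K=\begin{pmatrix}e^{-L}&v^{\mathsf T}\\v&\mathcal K'\end{pmatrix},
\qquad\text{so that}\qquad
\Sigma=\frac{I-\mathcal K'}{1-e^{-L}}-\frac{vv^{\mathsf T}}{(1-e^{-L})^2}.
\]
We have $0\le\mathcal K\le I$ and, by Bessel's inequality, $|v|^2\le e^{-L}$.
Hence $\|(1\oplus\Sigma)-(I-\mathcal K)\|=O(e^{-L/2})$. The determinants in
\eqref{aff} thus differ from $\det(I-\mathcal K)$ and
$\det(I-\frac12\mathcal K)$ by $O(Pe^{-L/2})$. Since $L-\ell=O(\log\ell)$, (E1)
applies. With \eqref{main}, it gives the limit in \eqref{profile}.

Call this limit $1-\mathcal A(s)$. Let $\lambda_j\in[0,1)$ be the eigenvalues of
$K_{\Ai}$ on $L^2(s,\infty)$. Then
\[
F_2(s)\le\mathcal A(s)^4=\prod_j\Big(1-\frac{\lambda_j^2}{(2-\lambda_j)^2}\Big)
\le\exp\Big(-\frac14\iint_{(s,\infty)^2}K_{\Ai}^2\Big).
\]
On $L^2(\mathbb R)$, $K_{\Ai}$ is a projection of infinite rank. So
$0<\mathcal A(s)<1$, $\mathcal A(+\infty)=1$ and $\mathcal A(-\infty)=0$.

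For given $n$, $s(n)$ decreases and $d_n(P)$ increases with $P$. Comparison with
sequences of orders for which $s(n)$ has a finite limit shows that $d_n(P)\to0$
if $s(n)\to+\infty$, and $d_n(P)\to1$ if $s(n)\to-\infty$. The converses follow
by passing to subsequences along which $s(n)$ converges in $[-\infty,+\infty]$.
\qed

\subsection{LOSS OF NORMALITY: END OF THEOREM \ref{t2}}

Fix $t>0$ and $\omega\ge0$, and suppose that $P\ge\ell/4+t\sqrt\ell$ along a
subsequence. Put $\ell'=\ell-\omega$, $N=\lfloor\ell'/4\rfloor$ and
$m=\lceil t\sqrt{\ell'}\,\rceil$. Define a polynomial $\varrho$ of degree $m-1$,
and a polynomial $q$ of degree at most $P$, by
\[
\varrho(\ell'\cos^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad
q=(-1)^N(2N)^{1/3}\Lag_N\,\varrho .
\]
On $[0,\ell']$ we have $0\le\varrho(x)\le\min\{1,\,t^{-2}(\ell'-x)^{-1}\}$. Using
(E2) separately on $[0,2N]$ and $[2N,\ell']$, we get
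\[
\limsup_n\int_0^{\ell'}q^2e^{-x}dx\le C/t^2 .
\]
Again by (E2), locally uniformly in $y\ge0$,
\[
k^{-1/2}q(\ell'+y)\to w_t(y)=\Ai(0)\,e^{(y-\omega)/2}
\Big(\frac{\sinh(t\sqrt y)}{t\sqrt y}\Big)^2>0 .
\]
By \eqref{ratio}, the positive values among the $Z_i-\ell'$ converge in law to a
Poisson process $\{y_j\}$ of intensity $e^{\omega-y}dy$ on $(0,\infty)$. Consider
\[
\xi_n=k^{-1/2}\sum_i\big(q(Z_i)-\E_\mu[q(Z);Z\le\ell']\big),
\]
which is an affine function of $(V_n(p))_{p\le P}$. It is the sum of a centered
term of variance at most $C/t^2+o(1)$ and a term converging in law to
$\sum_jw_t(y_j)$. In particular $(\xi_n)$ is tight.

If $d_n^*(P)\to0$, a further subsequence of $\xi_n$ converges to a normal law,
possibly degenerate. The summands of $\xi_n$ are independent, identically
distributed and asymptotically negligible. By the normal convergence criterion
\cite[\S26]{gk}, the largest of their absolute values must then tend to $0$ in
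probability. This is false, because $w_t\ge w_t(0)>0$ and the Poisson process is
nonempty with positive probability. So \eqref{second} is necessary.

Finally let $(P-\ell/4)/\sqrt\ell\to\infty$, so that every $t$ is allowed. As
$n\to\infty$ and then $t\to\infty$, $t^{-1}\log^+|\xi_n|$ converges in law to
$2\sqrt{y^*}$, where $y^*=\max(\{y_j\}\cup\{0\})$. This law has a single atom, of
mass $\exp(-e^\omega)$. On the other hand,
$\log^+|\xi|-\log^+(\E\xi^2)^{1/2}$ is tight over all normal variables $\xi$.
Hence every normal law gives mass $1-o(1)$, uniformly as $t\to\infty$, to some
set
\[
\{x:\ |t^{-1}\log^+|x|-c|\le t^{-1/2}\}.
\]
Uniformly in $c$, the law of $\xi_n$ gives this set mass at most
$\exp(-e^\omega)+o(1)$. The total variation distance to the Gaussian laws
therefore has lower limit at least $1-\exp(-e^\omega)$. Letting
$\omega\to\infty$ gives $d_n^*(P)\to1$. \qed

\subsection{COMPUTATION OF THE HANKEL DETERMINANT: THEOREM \ref{t3}}

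We keep the notation of Section \ref{red}, and bars denote averages over
$Z_1,\dots,Z_k$. The leading coefficient of $\Lag_p$ is $(-1)^p/p!$. So
\eqref{mom} gives
\[
\mathcal D_n(P)=\overline Z^{\,-P(P+1)}
\det\big[\,\overline{\Lag_a\Lag_b}\,\big]_{0\le a,b\le P}.
\]
By \eqref{moments}, $\overline Z=1+O_{\Prob}(b_n+k^{-1/2})$, and the first factor
tends to $1$.

In the second factor we replace the sample by one from $\tilde\mu$. Let
$\psi=(\psi_0,\dots,\psi_P)$ be the orthonormal polynomials of $\tilde\mu$. Then
\[
\det\big[\,\overline{\Lag_a\Lag_b}\,\big]
=\det[\E_{\tilde\mu}\Lag_a\Lag_b]\cdot\det(I+E),\qquad
E=\overline{\psi\psi^{\mathsf T}}-I .
\]
By \eqref{trunc}, the first determinant on the right is
$W_{P+1}(L)(1+o(1/\ell))^{P+1}$, and $|\psi|^2\le2(1+\kappa)$. Both
$\E\|E\|_{\HS}^2$ and $\E(\operatorname{tr}E)^2$ are at most
$\E_{\tilde\mu}|\psi|^4/k$, which tends to $0$ by \eqref{epsL}. Hence
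$\det(I+E)\to1$ in probability.

For $\ell\le x\le L$, Lemma \ref{edge} at the right end of $[0,x]$ gives
\[
0\le\frac d{dx}\log W_{P+1}(x)
=\sup_{\deg q\le P}\frac{q(x)^2e^{-x}}{\int_0^xq^2e^{-y}dy}\le\frac CR .
\]
Thus $1\le W_{P+1}(L)/W_{P+1}(\ell)\le R^{C/R}\to1$. The last assertion of the
theorem follows from (E1). \qed

\subsection{THE WEIBULL CASE: THEOREM \ref{t4}}\label{wei}

Constants now depend on $\gamma$. Let $\rho=d\mu/d\nu$ and
$E(x)=-\gamma\log(1-x)$, which is standard exponential under $\nu$. The von
Mises condition gives $|\log\rho|\le b_n(2+E)$. Let $\tilde\mu$ be obtained by
replacing $\rho$ on $\{E>4\ell\}$ by its $\nu$-average over that set, and call the
new density $\tilde\rho$. As $b_n\ell\to0$,
\[
\sup|\tilde\rho-1|\le Cb_n\ell,\qquad
\mu(E>4\ell)+\int(\rho-\tilde\rho)^2d\nu\le Ck^{-4}.
\]
Replacing $\mu$ by $\tilde\mu$ thus costs $O(k^{-3/2})$ in Hellinger distance for
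the sample. By Bessel's inequality it moves the centering of $S^\nu$ by
$O(k^{-3/2})$. Both errors are negligible compared with $k^{-1/2}$, so it is
enough to treat $\tilde\mu$.

Put $\Omega_m(x)=m(\sqrt x+1/m)^{-1}(\sqrt{1-x}+1/m)^{1-2\gamma}$. Direct
computation gives
\begin{equation}\label{omega}
\int\Omega_m^2\,d\nu\asymp e_m,\qquad\sup\Omega_m\le Ce_m .
\end{equation}
The term $m^2\log(2m)$ comes from the end $x=0$. For $\gamma>1$, the term
$m^{2\gamma}$ comes from the end $x=1$.

\emph{Upper bound.} In Lemma \ref{clt} take $\pi=\nu$, $\sigma^2=x(1-x)$ and
$s_a^2=a(a+\gamma)$. The Jacobi equation $(\sigma^2f\phi_a')'=-s_a^2f\phi_a$ gives
\[
u_a=\frac{\sigma^2\phi_a'}{s_a^2},\qquad A_a=B_a=\frac{\sigma\phi_a'}{s_a},\qquad
\frac{DA_a}{s_a}=-\phi_a+\Big(\gamma x-\frac12\Big)\frac{\phi_a'}{s_a^2}.
\]
So the smoothness assumptions hold, and $\E BB^{\mathsf T}=I$. In other words the
polynomials $\phi_a'/s_a$ are orthonormal for $\sigma^2f$. By (E3),
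\[
1+\sum_{a=1}^m\phi_a^2\asymp\Omega_m,\qquad
\sum_{a=1}^m(\phi_a'/s_a)^2\le C\,\Omega_m\min(\sigma^{-2},m^2).
\]
Grouping the indices in dyadic blocks gives
$\kappa\le C\sum_{2^j\le2P}\Omega_{2^j}$. By \eqref{omega} and Minkowski's
inequality, $\E_\nu\kappa^2\le Ce_P$. Lemma \ref{pert} with $\delta=Cb_n\ell$ now
gives the upper bound.

\emph{Lower bound.} By monotonicity we may replace $P$ by the largest
$P'\in[2,P]$ with $e_{P'}\le k$. It exists for large $n$, and
$e_{P'}\ge c\min(k,e_P)$. So assume $e_P\le k$.

We apply Lemma \ref{lower} to $\pi=\tilde\mu$. Since
$\frac12\le\tilde\rho\le2$, its functions $K_m$ satisfy $1+K_m\asymp\Omega_m$. By
\eqref{omega}, $\E K_P^2\le Ck$ and $\E K_P^3\le Ck^2$. If
$m=\lfloor P/2\rfloor\ge2$, then $\E K_m^2\ge m^2\ge2m$, and so
\[
\E K_m^2-m\ge\tfrac18\E(1+K_m)^2\ge c\,e_P .
\]
If $m=1$, then $\E K_1^2-1$ is the variance of a quadratic polynomial with leading
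coefficient at least $1$. It is bounded below because $\tilde\mu\ge\nu/2$. In both
cases $d_n^*(P)^2\ge c\,e_P/k$. The last assertion of the theorem follows by
solving $e_P=o(k)$. \qed

\end{document}
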